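# MESH DEPENDENCE OF PRIMAL-DUAL INTERIOR-POINT METHODS IN TRUSS DESIGN AND SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(\sqrt m)$ iteration bound for linear programs with $m$ constraints is commonly believed to be attained only on contrived instances. We show that refining a mesh can be enough to attain it. We consider feasible primal-dual Newton methods with a common step length in the wide neighborhood. For a planar two-layer truss with an oblique point load, every such method needs order $\sqrt m$ iterations to pass from a central point with a fixed large gap to a fixed accuracy. The same mechanism acts on every nondegenerate linear semi-infinite program with an index set of dimension $d\ge2$, provided there are fewer active points than variables and one explicit integral does not vanish. On regular meshes, from any well-centered start with a fixed gap, and with centering parameters bounded away from zero, at least order $m^{1/d}$ iterations are needed to reach a fixed accuracy. For $d=2$, both the count and the accuracy hold up to powers of $\log m$. The exponent $1/d$ is exact for polygons near the final part of the central path. We also obtain lower bounds for a class of random linear programs.

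**Key words.** interior-point methods, lower bounds, truss topology design, semi-infinite programming

**AMS subject classifications.** 90C51, 90C34, 90C60, 74P05

## 1. Introduction.

**1.1. The model and the question.** A ground structure consists of a mesh of nodes in $\mathbb R^{dim}$, some of them fixed, and of potential bars between the nodes. If $u(X)$ is the displacement of the node $X$, the bar from $X$ to $X'$ has the strain

$$\frac{(u(X)-u(X'))^T(X-X')}{\|X-X'\|^2}.$$

Let $x$ collect the displacements of the free nodes. The stiffest truss for a single load $f$ is found from the linear program

$$\text{maximize } f^Tx\quad\text{subject to}\quad -1\le\text{strain}\le1\ \text{ for every potential bar},\tag{1.1}$$

whose multipliers are proportional to the optimal bar volumes [1]. Jarre, Kočvara, and Zowe [9] solve an equivalent quadratically constrained problem by a primal-dual interior-point method.

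Their experiments contain an unusual observation. As the grid of a planar cantilever is refined from 15556 to 361328 bars, the number of iterations grows from 18 to 66. In all ten rows of [9, Table 5.1] it lies between $0.10$ and $0.16$ times the square root of the number of bars. This is the growth rate of the worst case theory. A spatial problem of similar size on a coarse grid takes only 16 iterations, and the authors attribute the difference to the fineness of the grid.

We ask whether fineness alone, with all other data fixed, can force such growth. The same question arises for any discretized semi-infinite program

$$\text{maximize } c^Tx\quad\text{subject to}\quad a(y)^Tx\le b(y)\quad(y\in Y_m).\tag{1.2}$$

Here $x\in\mathbb R^n$, and $Y_m$ is a mesh of $m$ points in a compact set $Y$ of dimension $d$.

**1.2. The results.** We study feasible primal-dual Newton methods with a common step length whose iterates stay in the wide neighborhood of the central path. Within the restrictions stated below, the centering parameters and step lengths are arbitrary. They may even be chosen with knowledge of the solution.

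1. Consider a fully connected ground structure with one fixed and one free layer of nodes, mesh width $h$, and an oblique point load. From a central point with a fixed large gap, $\Omega(1/h)$ iterations are needed to reach a fixed accuracy (Theorem 3.3). In the plane this is $\Omega(\sqrt m)$, which matches the classical upper bound.

2. Our main result concerns every problem (1.2) with $d\ge2$ that satisfies the usual nondegeneracy conditions and for which the integral (4.1) is nonzero. The latter requires fewer active points than variables. Let the centering parameters be bounded away from zero. On regular meshes, from *every* well-centered start with a fixed gap, $\Omega(m^{1/d})$ iterations are needed to reach a fixed accuracy (Theorem 4.4). For $d=2$, powers of $\log m$ are lost in the count and the accuracy. Thus the worst case exponent $1/2$ occurs on this entire class of bivariate problems.

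3. From suitable central starting points, both bounds extend to arbitrary search directions and to polynomial arcs, as long as the complementarity products stay below a constant multiple of their initial mean. For such curves the exponent $1/d$ cannot be improved (Theorems 4.5 and 4.6).

The cause is a concentration of the multipliers. While the gap is still large compared with the mesh width, a few constraints carry most of the dual vector. The remaining constraints push the point of contact along the boundary of the feasible set, and one iteration can move it by only a bounded number of mesh widths.

We do not analyze the code of [9], which uses infeasible iterates and Mehrotra's corrector, nor its particular cantilever.

**1.3. Notation.** We write (1.1) and (1.2), together with their duals, as

$$a_i^Tx+s_i=b_i\quad(1\le i\le m),\qquad \sum_{i=1}^m t_ia_i=c.\tag{1.3}$$

A point $w=(x,s,t)$ is *feasible* if it satisfies (1.3) with $s,t>0$. Its gap is $\varepsilon=s^Tt$. Its scaled products are $p_i=ms_it_i$, and their mean is $\varepsilon$. The central point $w(\varepsilon)$, with primal part $x(\varepsilon)$, has $p_i=\varepsilon$ for all $i$. For $0<\theta<1$ and $G>0$ we put

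$$\mathcal N(\theta)=\{w\text{ feasible}:\theta\varepsilon\le p_i\le\varepsilon/\theta\ \ \forall i\},\qquad \mathcal Q(G)=\{w\text{ feasible}:p_i\le G\ \ \forall i\}.$$

Norms are Euclidean. The letters $C$ and $\kappa$ denote large and small positive constants. They may change from line to line and never depend on the mesh.

**1.4. Outline.** Section 2 describes the methods and two of their general properties. Section 3 treats the truss problem and section 4 the semi-infinite problem. Examples, including random linear programs, follow in section 5.

## 2. A class of primal-dual methods.

Short step methods reduce the gap by a fixed factor in $O(\sqrt m)$ iterations; see [10, 19]. Lower bounds have come from specially designed instances. Sonnevend, Stoer, and Zhao [15] obtained the exponent $1/3$ for their curvature integral, and Todd and Ye [17] obtained it for long step methods. Deza, Nematollahi, and Terlaky [5] came within logarithmic factors of $\sqrt m$ by adding redundant constraints to Klee–Minty cubes; see also [12]. Allamigeon et al. [2] counted the segments of polygons near the central path to show that such methods are not strongly polynomial. Our instances, in contrast, have fixed smooth data, and the main theorem applies to a whole class of problems.

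Interior-point methods on discretized semi-infinite programs were studied by Todd [16] and by Tunçel and Todd [18], who suggested that smoothness may govern the complexity of some problems in place of their size. Powell [13] showed that Karmarkar's method can be slow on a polygon approximating a circle.

We use three ideas from earlier work. Slow travel along a discretized curved boundary appears in [13], and displacement of the central path by inactive constraints in [5]. The failure of an integrated logarithmic barrier to repel from the boundary is known in entropy maximization [3] and optimal control [14].

ALGORITHM 2.1 (primal-dual method in the wide neighborhood).

INPUT: *A number $\theta\in(0,1)$ and a point $w^0\in\mathcal N(\theta)$.*

For $k=0,1,\dots$ do:

1) *Choose $\sigma_k\in[0,1]$.*

2) *Solve*
$$a_i^T\Delta x+\Delta s_i=0,\qquad\sum_i\Delta t_i\,a_i=0,\qquad m(t_i^k\Delta s_i+s_i^k\Delta t_i)=\sigma_k\varepsilon_k-p_i^k.$$

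3) *Choose $\rho_k\in(0,1]$ such that $w^{k+1}=w^k+\rho_k\Delta w$ is feasible and $p_i^{k+1}\ge\theta\varepsilon_{k+1}$ for all $i$.*

This scheme contains the feasible short step, predictor-corrector, and long step methods of [19, Chapter 5]. Since $\Delta s^T\Delta t=0$, we have

$$\varepsilon_{k+1}=(1-\rho_k(1-\sigma_k))\,\varepsilon_k,\tag{2.1}$$

$$p_i^{k+1}-\varepsilon_{k+1}=(1-\rho_k)(p_i^k-\varepsilon_k)+m(s_i^{k+1}-s_i^k)(t_i^{k+1}-t_i^k).\tag{2.2}$$

**2.1. An upper bound on the products.** Step 3 bounds the products only from below. The Newton direction itself supplies a bound from above.

LEMMA 2.2. (a) *The polygon through the iterates lies in $\mathcal Q(\varepsilon_0/\theta)$.*

(b) *Suppose that $\sigma_k\ge\sigma$ for all $k$, where $0<\sigma<1$. Choose $\beta\in(0,1]$ with $\sigma^{\beta/2}\ge3/4$. Then the polygon from $w^k$ onward lies in $\mathcal Q(G_k)$, where $G_k=4\theta^{-1}\varepsilon_0^{1-\beta}\varepsilon_k^\beta$.*

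*Proof.* Let $0\le\rho\le\rho_k$. Apply the arithmetic-geometric mean inequality to the positive numbers $1+\rho\Delta s_i/s_i^k$ and $1+\rho\Delta t_i/t_i^k$. The product at $w^k+\rho\Delta w$ then satisfies

$$\sqrt{p_i(\rho)}\le\Big(1-\frac\rho2\Big)\sqrt{p_i^k}+\frac\rho2\,\frac{\sigma_k\varepsilon_k}{\sqrt{p_i^k}}\le\Big(1-\frac\rho2\Big)\sqrt{p_i^k}+\frac\rho2\sqrt{\frac{\varepsilon_k}{\theta}}.$$

Since $\varepsilon_k\le\varepsilon_0$, part (a) follows by induction.

For (b), note that $\varepsilon_k/\theta\le G_k/4$. Hence $p_i^k\le G_k$ implies $\sqrt{p_i(\rho)}\le(1-\rho/4)\sqrt{G_k}$. By (2.1) and concavity in $\rho_k$,

$$\sqrt{G_{k+1}/G_k}\ge(1-\rho_k(1-\sigma))^{\beta/2}\ge1-\rho_k(1-\sigma^{\beta/2})\ge1-\rho_k/4 .$$

Thus $p_i^{k+1}\le G_{k+1}$. The claim follows because $G_k$ is nonincreasing. ∎

**2.2. Moving a concentrated multiplier.** By a *path* we mean a continuous curve $w(\tau)$, $0\le\tau\le1$, of feasible points for which $t(\tau)$ is piecewise polynomial. Its *degree* is the sum of the degrees of the pieces, each counted at least once. In particular, $K$ iterations of Algorithm 2.1 give a path of degree $K$.

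LEMMA 2.3. *Consider a path of degree $K$, points $y_i\in\mathbb R^q$ for $i$ in a subset $I$ of the indices, a continuous curve $z(\tau)\in\mathbb R^q$, and a number $\omega>0$. Suppose that for all $\tau$*

$$\sum_{i\in I,\ \|y_i-z(\tau)\|\le\omega}t_i(\tau)\ >\ 2\sum_{i\in I,\ \|y_i-z(\tau)\|>\omega}t_i(\tau).\tag{2.3}$$

*Then $\|z(1)-z(0)\|\le6\omega K$.*

*Proof.* Write $z(1)-z(0)=Du$ with $D\ge0$ and $\|u\|=1$, and let $L=\lfloor D/(3\omega)\rfloor$. Define

$$F(\tau)=\sum_{i\in I}t_i(\tau)\cos\frac{\pi\,u^T(y_i-z(0))}{3\omega}.$$

For $l=0,\dots,L$ let $\tau_l$ be the first time at which $u^T(z(\tau)-z(0))=3\omega l$. If $\|y_i-z(\tau_l)\|\le\omega$, the $i$th cosine has sign $(-1)^l$ and modulus at least $1/2$. By (2.3), $F(\tau_l)$ has sign $(-1)^l$.

For $l<L$, the first zero of $F$ after $\tau_l$ therefore lies in $(\tau_l,\tau_{l+1})$. It is a zero of the polynomial piece to its left, and this piece does not vanish identically. Counting zeros gives $L\le K$, so $D\le3\omega(K+1)\le6\omega K$. ∎

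**2.3. Other directions and different step lengths.** Lower bounds for paths in $\mathcal Q(G)$ apply beyond Algorithm 2.1. They cover every method that moves along segments or polynomial arcs inside the symmetric neighborhood $\mathcal N(\theta)$ of [4] without exceeding its initial gap. An arc of order $r$ counts as $r$ steps.

They also cover different step lengths, one of the devices examined in [9]. Let $\tilde w$ arise from $w$ by steps $\rho_s,\rho_t\in(0,1]$ along the primal and dual parts of the Newton direction, and suppose that $w,\tilde w\in\mathcal Q(G)$. If $\rho_t\le\rho_s$, then $-\rho_t\Delta s_i\le s_i$, and so

$$ms_i\tilde t_i=(1-\rho_t)p_i+\rho_t\sigma_k\varepsilon-m\rho_tt_i\Delta s_i\le2G.$$

Hence the two segments through $(x,s,\tilde t)$ join $w$ to $\tilde w$ in $\mathcal Q(2G)$. The case $\rho_s\le\rho_t$ is symmetric.

## 3. The two-layer ground structure.

Let $q=dim-1\in\{1,2\}$, let $1/h$ be an integer, and put $\Gamma=h\mathbb Z^q\cap[-1,1]^q$. For $y\in\Gamma$, the node $(y,0)$ is fixed and the node $(y,1)$ is free. Any two nodes that are not both fixed are joined by a potential bar. Each bar gives two constraints in (1.1), so

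$$m=3|\Gamma|^2-|\Gamma|\asymp h^{-2q}.$$

The only load is the force $(\varphi,1)$ at the node $P=(0,1)$, where $\varphi\in\mathbb R^q$ and $0<\|\varphi\|<1$. The feasible set of (1.1) is bounded and contains $0$ in its interior, so the central path exists.

Write the displacement of $P$ as $(2z,v)$ with $z\in\mathbb R^q$. The tension constraint of the bar from $(-y,0)$ to $P$ has the slack

$$s_y=1-\frac{2z^Ty+v}{1+\|y\|^2}=\frac{\|y-z\|^2+g}{1+\|y\|^2},\qquad g=1-\|z\|^2-v.\tag{3.1}$$

We denote its multiplier by $t_y$. If $\|z\|\le1$, some $y\in\Gamma$ has $\|y-z\|^2\le h^2/2$. Feasibility then gives

$$g\ge-h^2/2.\tag{3.2}$$

LEMMA 3.1. *For every $G>0$ there is $R\ge1$ such that, for small $h$, every $w\in\mathcal Q(G)$ with $\|z\|\le1$ satisfies*

$$\sum_{\|y-z\|\le Rh}t_y>\frac23,\qquad\sum_{\|y-z\|>Rh}t_y<\frac13.$$

*Proof.* The variable $v$ does not occur in the strains of the bars within the free layer. Its dual equation is therefore

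$$\sum_{y\in\Gamma}\frac{t_y-t_y^-}{1+\|y\|^2}=1,$$

where $t_y^->0$ are the multipliers for compression. Hence $\sum_yt_y\ge1$.

For $\|y-z\|>h$, (3.1) and (3.2) give $s_y\ge\|y-z\|^2/6$. Consequently

$$\sum_{\|y-z\|>Rh}t_y\le\frac{6G}{m}\sum_{\|y-z\|>Rh}\frac1{\|y-z\|^2}\le\begin{cases}CG/R&\text{if }q=1,\\ CGh^2\log(1/h)&\text{if }q=2.\end{cases}$$

This is less than $1/3$ for large $R$ and small $h$. ∎

It remains to show that $z$ has to move.

LEMMA 3.2. *There is $\bar\varepsilon>0$, depending only on $\varphi$ and $q$, such that the following holds for small $h$.*

(a) *Every feasible point with gap at most $\|\varphi\|^2/8$ has $\|z\|\ge\|\varphi\|/2$.*

(b) *Every central point with gap at least $\bar\varepsilon$ has $\|z\|\le\|\varphi\|/4$.*

*Proof.* (a) Displace all free nodes by $(2\varphi,1-\|\varphi\|^2)$. The bars within the free layer have zero strain. For a bar with direction vector $(y,1)$, the two slacks multiplied by $1+\|y\|^2$ are

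$$\|y-\varphi\|^2\qquad\text{and}\qquad\|y+\varphi\|^2+2-2\|\varphi\|^2 .$$

Both are nonnegative, so the optimal value is at least $1+\|\varphi\|^2$.

For the given point we may assume $\|z\|\le1$. Its objective value is

$$2\varphi^Tz+v=1+\|\varphi\|^2-\|z-\varphi\|^2-g.$$

By (3.2) we obtain $\|z-\varphi\|^2\le\varepsilon+h^2/2\le\|\varphi\|^2/4$ for $h\le\|\varphi\|/2$.

(b) The point $x(\varepsilon)$ maximizes $f^Tx+(\varepsilon/m)\sum_i\log s_i$. The bars at $P$ with $y=0$ or $y$ a coordinate unit vector bound the displacement of $P$, so $f^Tx\le C$. Comparing with $x=0$ and using $-\log(1-\alpha^2)\ge\alpha^2$, we find that the sum of the squared strains is at most $Cm/\varepsilon$.

Let $u_y=(u_y',u_y'')$ be the displacement of the node $(y,1)$. Its bar to $(\bar y,0)$ has the strain

$$\frac{u_y'^T(y-\bar y)+u_y''}{1+\|y-\bar y\|^2}.$$

The denominator is at most $9$. The mean over $\bar y\in\Gamma$ of the squared numerator is at least $(u_y'^Ty+u_y'')^2+\|u_y'\|^2/3\ge\kappa\|u_y\|^2$. Therefore

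$$\frac1{|\Gamma|}\sum_{y\in\Gamma}\|u_y\|^2\le\frac C\varepsilon.$$

The bar from $P$ to $(y,1)$ gives $|(u_y'-2z)^Ty|\le\|y\|^2$. Hence $(z^Ty)^2\le\|y\|^4+\|y\|^2\|u_y\|^2$. We average this over $\Gamma\cap[-r,r]^q$, where $2h\le r\le1$, and obtain

$$\|z\|^2\le C\Big(r^2+\frac1{r^q\varepsilon}\Big).$$

Choose first $r$ small and then $\bar\varepsilon$ large. ∎

THEOREM 3.3. *Fix $\varepsilon_0\ge\bar\varepsilon$ and $G\ge\varepsilon_0$. For small $h$, every path in $\mathcal Q(G)$ from $w(\varepsilon_0)$ to a point with gap at most $\|\varphi\|^2/8$ has degree at least $\kappa/h$.*

*In particular, for fixed $\theta$, every run of Algorithm 2.1 from $w(\varepsilon_0)$ needs $\Omega(1/h)$ iterations to reach this gap. This is $\Omega(\sqrt m)$ for $dim=2$ and $\Omega(m^{1/4})$ for $dim=3$.*

*Proof.* By Lemma 3.2, the path starts with $\|z\|\le\|\varphi\|/4$ and reaches $\|z\|=\|\varphi\|/2$. Stop it the first time this happens. By Lemma 3.1, we may apply Lemma 2.3 to the multipliers $t_y$ with $\omega=Rh$. This gives $\|\varphi\|/4\le6RhK$. For Algorithm 2.1, take $G=\varepsilon_0/\theta$ and use Lemma 2.2(a). ∎

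*Remark.* The short step method is an instance of Algorithm 2.1 and reaches the required gap in $O(\sqrt m)$ iterations. On the planar truss, no rule for $\sigma_k$ and $\rho_k$ can therefore beat it by more than a constant factor. In both dimensions the lower bound is proportional to the number of nodes along one side, in keeping with the explanation proposed in [9].

## 4. Complexity analysis for semi-infinite programs.

**4.1. Assumptions.** Let $Y$ be a compact smooth manifold of dimension $d\ge2$. Boundary and corners are allowed, so cubes are included. Let $a$ and $b$ be of class $C^2$, and put $s(x,y)=b(y)-a(y)^Tx$. For the mesh $Y_m=\{y_1,\dots,y_m\}$ we write $a_i=a(y_i)$ and $s_i(x)=s(x,y_i)$. Throughout this section we assume the following.

(A) There is $x^*$ such that $s(x^*,\cdot)$ is nonnegative and has finitely many zeros $z_1^*,\dots,z_{n_0}^*$, with $n_0\ge1$. Near $z_j^*$ there are coordinates $y=(y',y'')\in\mathbb R^{d_j}\times[0,\infty)^{d-d_j}$ with origin $z_j^*$. At the origin, the Hessian of $s(x^*,\cdot)$ in $y'$ is positive definite, and its first derivatives in $y''$ are positive. For an interior point, $d_j=d$.

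(B) The vectors $a(z_j^*)$ are linearly independent, and $c=\sum_j\lambda_ja(z_j^*)$ with all $\lambda_j>0$. Together with the partial derivatives of $a$ in $y'$ at the points $z_j^*$, they span $\mathbb R^n$.

(C) As $m\to\infty$, the uniform probability measures on $Y_m$ converge weakly to a measure $\nu$ with support $Y$. There are numbers $h=h_m\to0$ such that, in fixed coordinate neighborhoods of the $z_j^*$, every ball of radius $r\ge h$ contains at most $Cmr^d$ mesh points, and every point with $y''=0$ is within distance $h$ of a mesh point with $y''=0$.

(D) There is $\xi_0$ orthogonal to all $a(z_j^*)$ such that

$$\int_Y\frac{a(y)^T\xi_0}{s(x^*,y)}\,d\nu(y)\ne0.\tag{4.1}$$

Assumptions (A) and (B) are the standard nondegeneracy and second order conditions of semi-infinite programming; cf. [7]. We call the meshes *regular* if $h\le Cm^{-1/d}$, as for uniform grids on a cube. The reverse inequality $mh^d\ge\kappa$ always follows from (C).

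The integral (4.1) converges absolutely. Indeed, near $z_j^*$ the integrand is $O(1/\|y\|)$, and balls of radius $r$ have measure $O(r^d)$. We scale $\xi_0$ so that the integral equals $1$.

Assumption (D) requires $n_0<n$. Beyond this it excludes only a coincidence. If $\xi_0\ne0$ is orthogonal to all $a(z_j^*)$, then by (B) the function $a^T\xi_0$ has a strict sign on some open set away from the $z_j^*$. Adding to $b$ a multiple $\alpha\ge0$ of a nonnegative bump on this set preserves (A)–(C) and changes (4.1) strictly monotonically. So (D) holds for all but at most one $\alpha$.

We collect some consequences of (A)–(C). Choose small disjoint product neighborhoods $U_j$ of the $z_j^*$ and a small closed ball $B$ about $x^*$. By (A) and the implicit function theorem, for $x\in B$ the function $s(x,\cdot)$ has a unique minimizer $z_j(x)$ on $U_j$. It lies on the face $y''=0$ and is $C^1$ in $x$. With $g_j(x)=s(x,z_j(x))$ we have

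$$\begin{aligned}s(x,y)&\ge g_j(x)+\kappa\|y-z_j(x)\|^2&&\text{on }U_j,\\ s(x,y)&\le g_j(x)+C\|y-z_j(x)\|^2&&\text{on }U_j\cap\{y''=0\},\\ s(x,y)&\ge\kappa&&\text{outside }\textstyle\bigcup_jU_j.\end{aligned}\tag{4.2}$$

At $x^*$, the derivatives of $g_j$ and $z_j$ in a direction $\xi$ are $-a(z_j^*)^T\xi$ and $H_j^{-1}\nabla_{y'}(a^T\xi)(z_j^*)$, where $H_j$ is the Hessian in (A). By (B), they all vanish only for $\xi=0$. After shrinking $B$, we therefore have

$$\|x-\tilde x\|\le C\sum_j\big(|g_j(x)-g_j(\tilde x)|+\|z_j(x)-z_j(\tilde x)\|\big)\qquad(x,\tilde x\in B).\tag{4.3}$$

Put $\delta_i=\delta_i(x)=\|y_i-z_j(x)\|$ if $y_i\in U_j$, and $\delta_i=1$ if $y_i$ lies in no $U_j$. We may assume $\delta_i\le1$. Define

$$\ell=\log(1/h)\ \text{ if }d=2,\qquad\ell=1\ \text{ if }d\ge3.$$

Summation of (C) over dyadic shells gives

$$\frac1m\sum_{\delta_i>h}\delta_i^{-2}\le C\ell,\qquad\frac1m\sum_{h<\delta_i\le r}\delta_i^{-1}\le Cr\quad(r\le1).\tag{4.4}$$

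These estimates are the reason for the restriction $d\ge2$.

**4.2. Concentration of the multipliers.**

LEMMA 4.1. *There are $G_*\in(0,1]$ and $R\ge1$ such that, for large $m$, the central path exists and every $w\in\mathcal Q(G_*/\ell)$ has the following properties.*

(a) *The point $x$ lies in $B$, with $\|x-x^*\|\le C\sqrt{\varepsilon+h^2}$ and $|g_j(x)|\le Ch^2$.*

(b) *If $\delta_i>Rh$, then $s_i\ge\kappa\delta_i^2$.*

(c) *The sum $M_j$ of the $t_i$ with $y_i\in U_j$ and $\delta_i\le Rh$ lies in $[\lambda_j/2,\,2\lambda_j]$. The sum of all $t_i$ with $\delta_i>Rh$ is at most $\min_j\lambda_j/8$.*

*The same constants serve if $G_*$ is decreased.*

*Proof.* Since $x^*$ satisfies the constraints of (1.2), weak duality gives $c^T(x^*-x)\le\varepsilon\le G_*$. Let $\tilde x\in B$ lie on the segment from $x^*$ to $x$. It also satisfies the constraints. Applying (4.2) at a mesh point on the face within distance $h$ of $z_j(\tilde x)$, we get $g_j(\tilde x)\ge-Ch^2$. Moreover,

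$$\varepsilon\ge c^T(x^*-\tilde x)=\sum_j\lambda_js(\tilde x,z_j^*)\ge\sum_j\lambda_j\big(g_j(\tilde x)+\kappa\|z_j(\tilde x)-z_j^*\|^2\big).$$

Thus $|g_j(\tilde x)|+\|z_j(\tilde x)-z_j^*\|^2\le C(\varepsilon+h^2)$, and (4.3) gives $\|\tilde x-x^*\|\le C\sqrt{\varepsilon+h^2}$. For small $G_*$ and $h$, this is less than half the radius of $B$. So the segment never leaves $B$, and the estimates hold for $x$ itself.

The same argument shows that the set of points satisfying the constraints of (1.2) and $c^Tx\ge c^Tx^*$ is bounded. If $a(z_j^*)^T\xi=1$ for all $j$, then $x^*-\alpha\xi$ has positive slacks for small $\alpha>0$. These two facts imply that the central path exists.

Part (b) follows from (4.2) and $g_j(x)\ge-Ch^2$ if $R$ is large. By (b) and (4.4),

$$\sum_{\delta_i>Rh}t_i\le\frac{CG_*}{\ell m}\sum_{\delta_i>h}\delta_i^{-2}\le CG_*.$$

The dual equation now reads $c=\sum_jM_j\bar a_j+O(G_*)$. Here $\bar a_j$ is a weighted mean of the $a_i$ counted in $M_j$, so $\|\bar a_j-a(z_j^*)\|\le C(\sqrt{G_*}+h)$. By linear independence, $M_j$ is arbitrarily close to $\lambda_j$ if $G_*$ and $h$ are small. This proves (c).

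Finally, $M_j$ has at most $Cmh^d$ terms, so one of them satisfies $mt_i\ge\kappa h^{-d}$. For this index, $g_j(x)\le s_i\le Ch^d\le Ch^2$. This completes (a). ∎

LEMMA 4.2. *For large $m$, every path of degree $K$ in $\mathcal Q(G_*/\ell)$ moves $x$ by at most $CKh$.*

*Proof.* By Lemma 4.1(c), we may apply Lemma 2.3 with $I=\{i:y_i\in U_j\}$ and $\omega=Rh$. Hence each $z_j(x)$ moves by at most $6RhK$. Each $g_j(x)$ changes by at most $Ch^2$. Now use (4.3). ∎

**4.3. The drift of the contact points.** We next show that $x$ must move if the gap decreases while the distant constraints are well centered.

LEMMA 4.3. *There is $\eta\in(0,1)$ such that, after decreasing $G_*$, the following holds for large $m$. Let $G\le G_*/\ell$, and let $w,\tilde w\in\mathcal Q(G)$ have gaps $\varepsilon$ and $\tilde\varepsilon\le\varepsilon/2$. Put $r=\eta\varepsilon/G$, and suppose that*

$$|p_i-\varepsilon|\le\eta\varepsilon\quad\text{and}\quad|\tilde p_i-\tilde\varepsilon|\le\eta\varepsilon\qquad\text{whenever }\delta_i(x)>r.\tag{4.5}$$

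*Then $\|x-\tilde x\|+h\ge\eta\varepsilon r^2$.*

*Proof.* Suppose that $D=\|x-\tilde x\|+h<\eta\varepsilon r^2$. Note that $\varepsilon\le G\le1$ and $r\le\eta$. The constants below do not depend on $\eta$.

Let $\xi$ be the orthogonal projection of $\xi_0$ onto the orthogonal complement of the vectors $a(z_j(x))$. Then $|a_i^T\xi|\le C\delta_i$, where $\delta_i=\delta_i(x)$. The two dual equations give

$$\sum_i(t_i-\tilde t_i)\,a_i^T\xi=0.\tag{4.6}$$

Choose $C_1$ such that $\delta_i>C_1D$ implies $\delta_i(\tilde x)\ge\delta_i/2>Rh$. For small $\eta$ we have $C_1D\le r$. We split (4.6) into three parts.

1. The terms with $\delta_i\le C_1D$ contribute $O(D)=O(\eta\varepsilon)$, since $\sum_i(t_i+\tilde t_i)\le C$.

2. For $C_1D<\delta_i\le r$, Lemma 4.1(b) gives $t_i+\tilde t_i\le CG/(m\delta_i^2)$. By (4.4), these terms contribute $O(Gr)=O(\eta\varepsilon)$.

3. For $\delta_i>r$ we have $|\tilde s_i-s_i|\le CD\le C\eta s_i$. With (4.5), this yields $m(t_i-\tilde t_i)=(\varepsilon-\tilde\varepsilon+O(\eta\varepsilon))/s_i$. Since $|a_i^T\xi|/s_i\le C/\delta_i$, (4.4) shows that these terms contribute
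$$(\varepsilon-\tilde\varepsilon)\,S+O(\eta\varepsilon),\qquad S=\frac1m\sum_{\delta_i>r}\frac{a_i^T\xi}{s_i}.$$

We claim that $S\ge1/2$. For small $r_0>0$, take a continuous function $\chi:Y\to[0,1]$ that vanishes within distance $r_0$ of the $z_j^*$ and equals $1$ beyond distance $2r_0$. Let $\eta$ and $\|x-x^*\|$ be small compared with $r_0$. Then $\chi(y_i)\ne0$ implies $\delta_i>r$, and $\chi(y_i)\ne1$ implies $\delta_i\le3r_0$. By (4.4),

$$\Big|S-\frac1m\sum_i\chi(y_i)\frac{a_i^T\xi}{s_i}\Big|\le Cr_0.$$

As $m\to\infty$ and $x\to x^*$, the second sum tends to $\int\chi\,a^T\xi_0/s(x^*,\cdot)\,d\nu$. This integral tends to $1$ as $r_0\to0$. We fix $r_0$ first, then take $\eta$ and $G_*$ small, and finally $m$ large. By Lemma 4.1(a), the claim follows.

Now (4.6) gives $0\ge\varepsilon/4-C\eta\varepsilon$, which is false for small $\eta$. ∎

From now on $\eta$ and $G_*$ are fixed.

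**4.4. The lower bounds.** A starting point in a wide neighborhood might have products that happen to cancel the drift. The next proof shows that the centering term erases any such advantage.

THEOREM 4.4. *Assume* (A)–(D), *and fix $\theta,\sigma\in(0,1)$ and $\varepsilon_0>0$. There are $\kappa>0$ and $N\ge0$ such that the following holds for large $m$. Every run of Algorithm 2.1 that starts at a point of $\mathcal N(\theta)$ with gap $\varepsilon_0$ and uses $\sigma_k\ge\sigma$ satisfies*

$$\varepsilon_k\ge\kappa\,\ell^{-N}\qquad\text{for all }k\le\kappa\,\ell^{-N}/h.$$

*Thus, on regular meshes with $d\ge3$, it takes $\Omega(m^{1/d})$ iterations to bring the gap below a fixed constant. On regular meshes with $d=2$, it takes $\Omega(\sqrt m/\log^Nm)$ iterations to bring it below a fixed multiple of $\log^{-N}m$.*

*Proof.* Let $G=\min\{G_*,\varepsilon_0\}/\ell$, and take $\beta$ from Lemma 2.2. We define three thresholds. The first, $E_1<\varepsilon_0$, is given by $4\theta^{-1}\varepsilon_0^{1-\beta}E_1^\beta=G$. The second is the largest $E_2\le E_1$ such that

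$$G\Big(\frac{E}{\sigma E_1}\Big)^{1/(1-\sigma)}\le\frac{\eta E}2\qquad\text{for }0<E\le E_2.\tag{4.7}$$

The third is $E_3=\sigma E_2/2$. Since $1/(1-\sigma)>1$, all three are bounded below by a constant times a fixed power of $1/\ell$.

For $l=1,2,3$, let $k_l$ be the first index with $\varepsilon_k\le E_l$. If $k_3$ does not exist, there is nothing to prove. By (2.1), $\varepsilon_{k+1}\ge\sigma\varepsilon_k$, and hence $\varepsilon_{k_l}\ge\sigma E_l$. Put

$$w=w^{k_2},\qquad\tilde w=w^{k_3},\qquad\varepsilon=\varepsilon_{k_2},\qquad r=\eta\varepsilon/G,\qquad K=k_3-k_1.$$

Then $\tilde\varepsilon\le\varepsilon/2$ and $K\ge1$. It suffices to prove $Kh\ge\kappa_0\varepsilon r^2$ for some constant $\kappa_0>0$. Suppose that this fails for a small $\kappa_0$.

By Lemma 2.2(b), the polygon from $w^{k_1}$ onward lies in $\mathcal Q(G)$. By Lemma 4.2, each of its steps changes $x$, and hence each slack, by at most $Ch$. In particular, $\|x^k-x\|\le CKh$ for $k_1\le k\le k_3$.

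Fix $i$ with $\delta_i(x)>r$. For $k_1\le k\le k_3$ we have $\delta_i(x^k)\ge r/2>Rh$. Lemma 4.1(b) then gives $mt_i^k\le C/r^2$. The last term in (2.2) is therefore at most $Ch/r^2$ in modulus, and

$$|p_i^k-\varepsilon_k|\le G\prod_{l=k_1}^{k-1}(1-\rho_l)+\frac{CKh}{r^2}.\tag{4.8}$$

By Bernoulli's inequality and (2.1),

$$(1-\rho_l)^{1-\sigma}\le1-\rho_l(1-\sigma)\le\varepsilon_{l+1}/\varepsilon_l .$$

So the product in (4.8) is at most $(\varepsilon_k/(\sigma E_1))^{1/(1-\sigma)}$. For $k=k_2$ and $k=k_3$, (4.7) bounds the first term of (4.8) by $\eta\varepsilon/2$. The second term is at most $C\kappa_0\varepsilon\le\eta\varepsilon/2$.

Thus (4.5) holds, and Lemma 4.3 gives

$$\eta\varepsilon r^2\le\|x-\tilde x\|+h\le CKh\le C\kappa_0\varepsilon r^2.$$

This is a contradiction for small $\kappa_0$. ∎

From a central starting point, no assumption on the directions is needed.

THEOREM 4.5. *Assume* (A)–(D). *There is $\kappa>0$ such that, for large $m$ and all $\varepsilon\le G_*/\ell$, every path in $\mathcal Q(G_*/\ell)$ from $w(\varepsilon)$ to a point with gap at most $\kappa\varepsilon^2$ has degree at least $\kappa\varepsilon/h$.*

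*Proof.* Let the path have degree $K$. Let its end point have primal part $\hat x$ and gap $\tilde\varepsilon\le\kappa\varepsilon^2\le\varepsilon/2$. Lemma 4.3, applied to $w(\varepsilon)$ and $w(\tilde\varepsilon)$ with $G=\varepsilon$, gives

$$\|x(\varepsilon)-x(\tilde\varepsilon)\|+h\ge\eta^3\varepsilon.$$

By Lemma 4.1(a), $\|x(\tilde\varepsilon)-\hat x\|\le C(\sqrt\kappa\,\varepsilon+h)$. By Lemma 4.2, $\|x(\varepsilon)-\hat x\|\le CKh$. For small $\kappa$ we conclude that $CKh\ge\eta^3\varepsilon/2$. ∎

**4.5. Sharpness of the exponent.** For $d=2$ and regular meshes, the short step method matches Theorems 4.4 and 4.5 up to powers of $\log m$. For $d\ge3$ we now match Theorem 4.5. The polygon below need not consist of Newton steps.

THEOREM 4.6. *Assume* (A)–(C) *with $d\ge3$ and regular meshes. Fix $\theta\in(0,1)$ and $0<\tilde\varepsilon<\varepsilon\le G_*/2$. For large $m$, the points $w(\varepsilon)$ and $w(\tilde\varepsilon)$ are joined in $\mathcal N(\theta)\cap\mathcal Q(G_*)$ by a polygon with $O(m^{1/d}\log m)$ segments.*

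*Proof.* Constants may depend on $\varepsilon$ and $\tilde\varepsilon$. Differentiate the central path with respect to its gap $\gamma\in[\tilde\varepsilon,\varepsilon]$. The vectors $(\gamma\dot s_i/s_i)_i$ and $(\gamma\dot t_i/t_i)_i$ are orthogonal, and their sum is the vector of all ones. As the slacks are bounded, it follows that

$$\dot x^TM\dot x\le C,\qquad M=\frac1m\sum_ia_ia_i^T.$$

By (B) and (C), $M$ tends to a positive definite matrix, so $\|\dot x\|\le C$. We can therefore cut $[\tilde\varepsilon,\varepsilon]$ into $O(1/h)$ intervals of length at most $h$, on each of which $x$ moves by at most $h$. Let $w^0,w^1$ be the central points at the ends of one interval, with gaps $\gamma_0,\gamma_1$. It suffices to join them by $O(\log m)$ segments.

*The distant constraints.* Write $\delta_i=\delta_i(x^0)$. For a large constant $L\ge R$, let $J=\{i:\delta_i\le Lh\}$. By regularity, $|J|=O(1)$. Let $C_2$ exceed the constants $C$ in (4.2) and Lemma 4.1(a). Call $x$ *close* if $\|x-x^0\|\le2h$ and $|g_j(x)|\le C_2h^2$ for all $j$. Both $x^0$ and $x^1$ are close.

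For close $x$, the function $s(x,\cdot)-s(x^0,\cdot)$ is $O(h)$ and has Lipschitz constant $O(h)$. By (4.2), it is $O(h^2)$ at the points $z_j(x^0)$. Lemma 4.1(b) thus gives

$$\Big|\frac{s_i(x)}{s_i(x^0)}-1\Big|\le\frac{Ch}{\delta_i}\le\frac CL\qquad(i\notin J),\tag{4.9}$$

with $C$ independent of $L$. Given a small $\zeta>0$, we fix $L$ so that $C/L\le\zeta$.

Let $F_J(x)=\frac1m\sum_{i\in J}a_i/s_i(x)$, and let $F'(x)$ be the corresponding sum over $i\notin J$. For close $x$, (4.9) and $d\ge3$ imply

$$\|F'(x)-F'(x^0)\|\le\frac{Ch}m\sum_{\delta_i>h}\delta_i^{-3}\le Ch\log(1/h).\tag{4.10}$$

At a central point with gap $\gamma$ we have $F_J+F'=c/\gamma$. Hence also $\|F_J(x^1)-F_J(x^0)\|\le Ch\log(1/h)$.

*An algebraic curve.* Consider $\Phi(x)=F_J(x)+h^{-1/2}x$ on the set $\{x:s_i(x)>0\text{ for }i\in J\}$. It is the gradient of a strongly convex barrier function. So it maps this set bijectively onto $\mathbb R^n$, and its inverse has Lipschitz constant $h^{1/2}$. Define

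$$x^\tau=\Phi^{-1}\big((1-\tau)\Phi(x^0)+\tau\Phi(x^1)\big),\qquad0\le\tau\le1.$$

For small $h$ we have $\|\Phi(x^1)-\Phi(x^0)\|\le2h^{1/2}$. Therefore

$$\|x^\tau-x^0\|\le2h,\qquad\|F_J(x^\tau)-F_J(x^0)\|\le4h^{1/2}.\tag{4.11}$$

Let $\mu_j(\tau)$ be the sum of $1/(ms_i(x^\tau))$ over the $i\in J$ with $y_i\in U_j$. Then

$$F_J(x^\tau)=\sum_j\mu_j(\tau)\big(a(z_j(x^0))+O(h)\big).$$

Linear independence, (4.11), and Lemma 4.1(c) give $\kappa\le\mu_j(\tau)\le C$. The upper bound yields

$$\kappa/m\le s_i(x^\tau)\le C\qquad(i\in J).\tag{4.12}$$

The lower bound and $|J|=O(1)$ yield $g_j(x^\tau)\le C/m=O(h^3)$. For large $L$, a mesh point on the face within distance $h$ of $z_j(x^\tau)$ belongs to $J$. Its slack is positive, so $g_j(x^\tau)\ge-C_2h^2$. Thus $x^\tau$ is close.

Put $\gamma_\tau=(1-\tau)\gamma_0+\tau\gamma_1$. By (4.10) and (4.11), the residual $r^\tau=c-\gamma_\tau(F_J+F')(x^\tau)$ is $O(h^{1/2})$. It vanishes for $\tau=0$ and $\tau=1$. The multipliers

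$$t_i^\tau=\frac1m\Big(\frac{\gamma_\tau}{s_i(x^\tau)}+a_i^TM^{-1}r^\tau\Big)$$

satisfy the dual equation and have products $p_i=\gamma_0+O(h^{1/2})$. We have obtained a curve of feasible points from $w^0$ to $w^1$.

*The polygon.* For $i\in J$, the continuous functions $\tau\mapsto s_i(x^\tau)$ belong to a semialgebraic family that depends only on $n$ and $|J|$. By cell decomposition [6, Chapter 3], the number of intervals of monotonicity is uniformly bounded in such a family. In view of (4.12), we can cut $[0,1]$ into $O(\log m)$ intervals on which each of these slacks varies by a factor of at most $1+\zeta$.

By (4.9), all slacks vary by a factor $1+O(\zeta)$ on such an interval, and hence so do all multipliers. The chord over the interval is feasible and has $p_i=\gamma_0(1+O(\zeta))$. For small $\zeta$ it lies in $\mathcal N(\theta)\cap\mathcal Q(G_*)$. ∎

## 5. Examples.

**5.1. An affine minorant on a uniform grid.** Let $Y_m$ be a uniform grid on $Y=[-1,1]^d$, and let $z\ne0$ be an interior point. We seek the affine minorant of $\|y\|^2$ on the grid that is largest at $z$. This is (1.2) with

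$$a(y)=(1,y),\qquad b(y)=\|y\|^2,\qquad c=(1,z).$$

Here $s(x^*,y)=\|y-z\|^2$, and (A)–(C) are immediate. To verify (D), assume by symmetry that the first coordinate $z^{(1)}$ is positive, and choose $\xi_0$ with $a(y)^T\xi_0=y^{(1)}-z^{(1)}$. The part of the cube where $y^{(1)}\ge2z^{(1)}-1$ contributes zero to (4.1), by reflection. On the remainder the integrand is negative.

Thus Theorem 4.4 applies for every such $z$. For $d=2$, this problem has three variables and requires $\Omega(\sqrt m/\log^Nm)$ iterations.

**5.2. Random constraints.**

COROLLARY 5.1. *Let $n\ge3$. Let $y_1,y_2,\dots$ be independent points on the unit sphere of $\mathbb R^n$ with a common density $\psi$ that is positive, real analytic, and not constant. For almost every unit vector $c$, with probability one, the conclusion of Theorem 4.4 holds for*

$$\text{maximize } c^Tx\quad\text{subject to}\quad y_i^Tx\le1\quad(1\le i\le m),$$

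*with $d=n-1$ and $h=C(\log m/m)^{1/(n-1)}$.*

*Proof.* We have $x^*=c$ and $s(x^*,y)=\|y-c\|^2/2$, so (A) and (B) hold with $n_0=1$.

Cover the sphere, with bounded overlap, by $O(h^{-d})$ caps whose radius is a small multiple of $h$. If the constant in $h$ is large, Chernoff's inequality shows that each cap contains between $1$ and $Cmh^d$ points, except with probability $O(m^{-3})$. A union bound, the Borel–Cantelli lemma, and the strong law of large numbers give (C) almost surely.

Assumption (D) says that $c$ is not a critical point, on the sphere, of

$$V(c)=\int\log(1-c^Ty)\,\psi(y)\,dy.$$

For a rotation $O$ we have $V(Oc)=\int\log(1-c^Ty)\,\psi(Oy)\,dy$, so $V$ is real analytic. By the Funk–Hecke formula, the spherical harmonic components of $V$ are those of $\psi$, multiplied by positive multiples of the Gegenbauer coefficients of

$$\log(1-\tau)=-\sum_{l\ge1}\tau^l/l.$$

Each power $\tau^l$ has nonnegative Gegenbauer coefficients, and its $l$th coefficient is positive. So no multiplier of order $l\ge1$ vanishes, and $V$ is not constant. Its critical points therefore form a null set. ∎

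For constant $\psi$, the integral (4.1) vanishes for every $c$. The rotation invariant model, which is customary in average case analysis [8], is thus the only positive analytic density on the sphere that escapes the corollary.

*Remark.* The slowdown comes from giving all constraints comparable weights. The weighted path following method of Lee and Sidford [11] is not confined to $\mathcal Q(G)$, and its iteration bound depends on $m$ only through logarithms. Mehrotra's corrector is not subject to Lemma 2.2 either, and it may enlarge the products of the blocking constraints. We do not know whether this suffices to avoid the growth. It also remains open whether Theorem 3.3 extends to nodes that fill a rectangle, as in [9].

## REFERENCES

[1] W. ACHTZIGER, M. P. BENDSØE, A. BEN-TAL, AND J. ZOWE, *Equivalent displacement based formulations for maximum strength truss topology design*, Impact Comput. Sci. Engrg., 4 (1992), pp. 315–345.

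[2] X. ALLAMIGEON, P. BENCHIMOL, S. GAUBERT, AND M. JOSWIG, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[3] J. M. BORWEIN AND A. S. LEWIS, *Partially-finite programming in $L_1$ and the existence of maximum entropy estimates*, SIAM J. Optim., 3 (1993), pp. 248–267.

[4] M. COLOMBO AND J. GONDZIO, *Further development of multiple centrality correctors for interior point methods*, Comput. Optim. Appl., 41 (2008), pp. 277–305.

[5] A. DEZA, E. NEMATOLLAHI, AND T. TERLAKY, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Programming, 113 (2008), pp. 1–14.

[6] L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[7] R. HETTICH AND K. O. KORTANEK, *Semi-infinite programming: Theory, methods, and applications*, SIAM Rev., 35 (1993), pp. 380–429.

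[8] P. HUHN AND K. H. BORGWARDT, *Interior-point methods: Worst case and average case analysis of a phase-I algorithm and a termination procedure*, J. Complexity, 18 (2002), pp. 833–910.

[9] F. JARRE, M. KOČVARA, AND J. ZOWE, *Optimal truss design by interior-point methods*, SIAM J. Optim., 8 (1998), pp. 1084–1107.

[10] M. KOJIMA, S. MIZUNO, AND A. YOSHISE, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Programming, 44 (1989), pp. 1–26.

[11] Y. T. LEE AND A. SIDFORD, *Path finding methods for linear programming*, in Proc. 55th IEEE Symposium on Foundations of Computer Science, 2014, pp. 424–433.

[12] M. MUT AND T. TERLAKY, *A Tight Iteration-Complexity Upper Bound for the MTY Predictor-Corrector Algorithm via Redundant Klee–Minty Cubes*, Technical report, Lehigh University, Bethlehem, PA, 2014.

[13] M. J. D. POWELL, *On the number of iterations of Karmarkar's algorithm for linear programming*, Math. Programming, 62 (1993), pp. 153–197.

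[14] A. SCHIELA, *Barrier methods for optimal control problems with state constraints*, SIAM J. Optim., 20 (2009), pp. 1002–1031.

[15] G. SONNEVEND, J. STOER, AND G. ZHAO, *On the complexity of following the central path of linear programs by linear extrapolation* II, Math. Programming, 52 (1991), pp. 527–553.

[16] M. J. TODD, *Interior-point algorithms for semi-infinite programming*, Math. Programming, 65 (1994), pp. 217–245.

[17] M. J. TODD AND Y. YE, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.

[18] L. TUNÇEL AND M. J. TODD, *Asymptotic behavior of interior-point methods: A view from semi-infinite programming*, Math. Oper. Res., 21 (1996), pp. 354–381.

[19] S. J. WRIGHT, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.
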